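# Horizon-Free Error Bounds for Receding Horizon Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Receding horizon inverse reinforcement learning (RHIRL) fits a cost so that $K$-step plans agree with an expert, and executes only the first control of each plan. Xu, Gao and Hsu bound its state-marginal error by $T\sqrt{\epsilon/2}$, where $T$ is the task duration and $\epsilon$ is the KL loss of a plan. This paper shows that, once $K$ passes an explicit threshold, the worst-case error has order
$$\sqrt{\tau\epsilon/K}+\tau(e^\epsilon-1)/K,$$
where $\tau$ is the time the expert needs to forget its starting state. The bound does not grow with $T$, decreases with $K$, and remains informative when $\epsilon$ is large. It allows arbitrary nonlinear dynamics and costs. Lower bounds match both terms and show that a threshold is necessary. For fully actuated, non-expansive linear systems with convex costs, we obtain the factor $1/\sqrt K$ with no threshold and no forgetting by the expert.

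## 1 Introduction

Inverse reinforcement learning recovers a cost function from demonstrations. Planning over the whole task is expensive, so RHIRL [1] compares the planner with the expert on windows of $K$ steps. Its main theorem converts a local loss $\epsilon$ into a global error $T\sqrt{\epsilon/2}$. We study two features of this conversion, *duration* and *lookahead*.

Standard arguments already reduce the dependence on duration. The KL chain rule gives $\sqrt{T\epsilon/2}$, and Markov chain perturbation theory gives $O(\sqrt{\tau\epsilon})$ if the expert mixes in $\tau$ steps. Both need a small $\epsilon$. However, the last steps of a plan are myopic, so even the expert's true cost typically has a loss bounded away from zero (Section 3.2).

These arguments also ignore lookahead, because they charge the loss of the whole plan to its first control. One would like to charge that control only a $1/K$ share. The obstacle is that the first control is chosen with the longest view, and may react to something that no other control in the plan can see. We identify when this happens and prove sharp rates when it does not. The main step transfers the expert's mixing to the planner through the KL loss, even when the loss is large.

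## 2 Related Work

Compounding error is a classical concern in imitation learning [2]. Bounds through trajectory divergences appear in [3] and underlie recent analyses of log-loss behavior cloning [4, 5, 6]. Applied to RHIRL, they give $\sqrt{T\epsilon/2}$. Perturbation bounds [7, 8], applied to $\tau$-step kernels, give $O(\sqrt{\tau\epsilon})$. We treat these two bounds as the state of the art under the hypothesis of [1].

Executing whole plans gives $\sqrt{\lceil T/K\rceil\epsilon/2}$ by the chain rule, but gives up replanning. Zhang et al. [9] prove horizon-free bounds for such action chunks under stable dynamics, and Lazzati et al. [10] analyze policies that act on delayed observations. Han et al. [11] use uniform ergodicity to relate path integral control to an imitation objective. We know of no earlier bound that converts a $K$-step KL loss into an error decreasing in $K$ for a controller that replans at every step.

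Our proofs borrow several ideas. The linear recursion for plans comes from linearly solvable control [12]. Contraction of ratios through Dobrushin coefficients is standard for Feynman–Kac models [13], where one usually assumes a mixing reference kernel and bounded potentials; we assume neither. The link between mixing and hitting large sets appears in [14]. The convex case adapts the semigroup method of [15] and the shift argument of [16]. Randomized lookahead is related to temporal ensembling [17].

## 3 The Error of Receding Horizon Control

### 3.1 Overview

Let $x_{t+1}=f(x_t,v_t)$, with $x_0\sim\mu$ in a Borel subset of a Euclidean space. All functions are measurable. Let $b=\mathcal N(0,\Sigma)$ be the base distribution of controls, and let $g$ be the real-valued learned state cost divided by the temperature. Fix $1\le K\le T$ and define
$$L\phi(x)=\int e^{-g(f(x,v))}\phi(f(x,v))\,b(dv),\qquad Z_h=L^h1 .$$
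We assume $Z_h<\infty$ for $h\le K$, so that the $h$-step plan of [1] exists:
$$Q_h(dV\mid x_0)=Z_h(x_0)^{-1}e^{-\sum_{j=1}^h g(x_j)}\,b^{\otimes h}(dV).\tag{1}$$
Let $\pi_h(\cdot\mid x)$ be the law of its first control. Receding horizon control (RHC) draws $v_t\sim\pi_K(\cdot\mid x_t)$ at every step.

The expert is a stationary Markov policy $\pi_E$ with state kernel $P$. Let $E_h(\cdot\mid x)$ be the law of its first $h$ controls. The local loss is
$$\ell_h(x)=\mathrm{KL}\big(E_h(\cdot\mid x)\,\|\,Q_h(\cdot\mid x)\big).$$
We read the hypothesis of [1] as $\ell_K(x)\le\epsilon$ at every state, with $\epsilon>0$.

Write $\|\xi\|=\sup_S|\xi(S)|$ for a signed measure of total mass zero. The quantity to bound is the total variation distance
$$\mathrm{Err}=\|p_E-p_{\mathrm{RHC}}\|$$
between the two state distributions, each averaged over $t=0,\dots,T-1$. The letters $c,C$ denote positive universal constants that may change between occurrences.

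### 3.2 Recovery Time and Shorter Windows

For a Markov kernel $B$, let $\delta(B)=\sup_{x,x'}\|B(x,\cdot)-B(x',\cdot)\|$. The expert's *recovery time* is
$$\tau=\min\big\{T,\ \inf\{n\ge1:\delta(P^n)\le1/2\}\big\}.$$
Every expert has one. The proof in [1] invokes a one-step recoverability condition. We do not use that condition, and state our bounds in terms of $\tau$ instead.

We also record the loss on shorter windows,
$$\bar\epsilon=\max\Big\{\epsilon,\ \sup_{h\le K,\,x}\ell_h(x)\Big\}\in[\epsilon,\infty].$$
If shorter windows are fitted as well as full ones, then $\bar\epsilon=\epsilon$. For bounded costs, the $K$-step loss alone controls $\bar\epsilon$. Specifically, suppose $g$ and $\mathrm{KL}(\pi_E\|b)$ are bounded. Let $G$ be the oscillation (supremum minus infimum) of the expert's one-step cost $\mathrm{KL}(\pi_E\|b)+Pg$. Appendix A shows that
$$\bar\epsilon\le\epsilon+6\tau G.\tag{2}$$

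To see why a large $\epsilon$ matters, suppose $g$ is the true cost and the expert is its infinite-horizon soft-optimal policy. Then $\pi_E\propto e^{-g(x')}\psi(x')\,b(dv)$, where $x'=f(x,v)$ and $\psi$ is a positive eigenfunction of $L$. Direct computation gives
$$\ell_K=\log P^K(1/\psi)-P^K\log(1/\psi).$$
For a mixing expert and bounded $\log\psi$, this has a positive limit unless $\psi$ is constant under the stationary law.

### 3.3 Analysis

**Theorem 3.1.** *If $\ell_K(x)\le\epsilon$ for all $x$, then*
$$\mathrm{Err}\le\min\big\{\sqrt{T\epsilon/2},\ C\sqrt{\tau\epsilon}\big\}\tag{3}$$
*and*
$$\mathrm{Err}\le C\left(\sqrt{\frac{\tau\epsilon}{K}}+\frac{\tau(e^\epsilon-1)}{K}+\sqrt{\tau R}\right),\qquad R=\bar\epsilon\exp\Big(44\bar\epsilon-\frac{K}{2000\,\tau e^\epsilon}\Big).\tag{4}$$
*In particular, there is a universal $C_0$ such that*
$$K\ge C_0\,\tau e^\epsilon\big(\bar\epsilon+\log(2\tau\bar\epsilon/\epsilon)\big)\tag{5}$$
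*implies*
$$\mathrm{Err}\le C\left(\sqrt{\frac{\tau\epsilon}{K}}+\frac{\tau(e^\epsilon-1)}{K}\right).\tag{6}$$

Bound (3) is the standard baseline, and (4) and (6) are new. For fixed $\tau$, $\epsilon$ and finite $\bar\epsilon$, the error is $O(K^{-1/2})$ uniformly in $T$, however large $\epsilon$ is. By (2), this holds for bounded costs under the $K$-step loss hypothesis alone. For any state cost with values in $[0,1]$, the regret against the expert is at most $T\cdot\mathrm{Err}$.

The argument has three stages. We first show that a chain within path divergence $\eta$ of the expert mixes in $O(\tau e^\eta)$ steps. We apply this to the planner and find that $\pi_h$ is nearly independent of $h$ for $h\ge K/2$, so RHC accumulates a loss of about $\epsilon$ over $K/2$ steps. We then apply it to the closed loop and convert that loss into a bound on marginals. Appendix B contains the details.

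The implementation in [1] executes a Gaussian with covariance $\Sigma$ centered at the mean of $\pi_K$. Theorem 3.1 also covers this rule if the expert is $\mathcal N(u(x),\Sigma)$ and $\pi_K$ is sub-Gaussian with variance proxy $\Sigma$. The variational formula for KL then bounds the rule's one-step divergence by $\mathrm{KL}(\pi_E\|\pi_K)$, which is all the proof needs.

### 3.4 Extension to Experts That Do Not Recover

Linear systems on unbounded state spaces often have $\tau=T$ and unbounded $\ell_K$. Convexity can replace both uniform conditions.

**Theorem 3.2.** *Let $f(x,v)=Ax+v$ on $\mathbb R^d$, with $\Sigma=I$ and operator norm $\|A\|\le\rho\le1$, and let $g$ be convex. Let the expert draw $v_t\sim\mathcal N(u_t(x_t),I)$ for arbitrary functions $u_t$. Suppose that for each $t<T$, the $K$-step loss from time $t$, averaged over the expert's state $x_t$, is at most $\epsilon$. Then the controller that draws $v_t\sim\mathcal N(\operatorname{mean}\pi_K(\cdot\mid x_t),I)$ satisfies*
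$$\mathrm{Err}\le\sqrt{20\,\tau_A\,\epsilon/K},\qquad \tau_A=\min\{T,\lceil(1-\rho)^{-1}\rceil\},$$
*where $\tau_A=T$ if $\rho=1$.*

This bound is dimension-free and holds for every $K$ and $\epsilon$. In the general setting of Section 3.1, randomizing the lookahead matches the rate of whole-plan execution while still replanning at every step.

**Proposition 3.3.** *Suppose $\ell_K\le\epsilon$. At time $t$, draw $H_t$ uniformly from $\{1,\dots,K\}$ and use $\pi_{\max\{H_t,K-t\}}$. Then $\mathrm{Err}\le\sqrt{T\epsilon/K}$.*

Both results are proved in Appendix C.

## 4 Lower Bounds

Can any term of (4) be removed? Must the threshold depend on $\bar\epsilon$? The examples below, constructed in Appendix D, answer both questions.

**Theorem 4.1.** *Let $2\le\tau\le T$, $1\le K\le T$ and $\epsilon>0$. For each of the values*
$$\text{(a) }r=\sqrt{\tau\epsilon/K},\qquad\text{(b) }r=\tau(e^\epsilon-1)/K,\qquad\text{(c) }r=\sqrt{\tau\min\{\epsilon,1\}}\;4^{-K/\tau},$$
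*there is an instance with a Gaussian expert, recovery time at most $\tau$, and $\ell_h\le\epsilon$ for all $h\le K$, on which $\mathrm{Err}\ge c\min\{1,r\}$. Bound (a) holds for every controller determined by $f$ and $g$.*

*(d) There is also an instance with recovery time at most $\tau$, $\ell_K\le\epsilon$ and $\bar\epsilon\le2\epsilon+2K/\tau$, on which $\mathrm{Err}\ge\epsilon/(4+4\epsilon)$.*

Parts (a) and (b) show that (6) is optimal up to a constant. They also locate the largest tolerable loss. For fixed $\tau$ and $\bar\epsilon=\epsilon$, the error tends to zero if $\epsilon\le(1-\gamma)\log K$ for a fixed $\gamma>0$. It can stay bounded away from zero if $\epsilon=\log K$.

When $\bar\epsilon=\epsilon\le1$, parts (a) and (c) match (4) for all $K$, up to constants inside and outside the exponential. The worst-case error then has order
$$\min\Big\{1,\ \sqrt{\tau\epsilon\big(K^{-1}+e^{-\Theta(K/\tau)}\big)}\Big\}.$$
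Taking $\tau=T$ shows that, for $\epsilon\le1$, no bound for RHC in terms of $T,K,\epsilon$ alone can beat the order $\min\{1,\sqrt{T\epsilon}\}$. Part (d) shows that the threshold on $K$ must grow at least like $\tau\bar\epsilon$.

## 5 Conclusion

Local matching gives a global error that decreases with lookahead and is governed by the expert's recovery time. Our results concern exact plans and population losses, so they do not include sampling error. For large $\epsilon$ and $K$ below the threshold (5), our upper and lower bounds need not match.

## A Basic Identities

We use the KL chain rule, data processing and Pinsker's inequality freely. The coefficient $\delta$ is submultiplicative. It satisfies $\|\xi B\|\le\delta(B)\|\xi\|$ for $\xi$ of mass zero, and $\operatorname{osc}(B\phi)\le\delta(B)\operatorname{osc}\phi$. If $\delta(P^\tau)\le1/2$, then $P$ has a unique stationary law, denoted $\nu$.

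If $q^\psi\propto e^\psi q$ with $\psi$ bounded, then
$$0\le\mathrm{KL}(p\|q^\psi)=\mathrm{KL}(p\|q)-\mathbb E_p\psi+\log\mathbb E_qe^\psi.\tag{7}$$

By (1), the law $Q_h^n$ of the first $n$ controls of $Q_h$ has density
$$e^{-\sum_{j=1}^ng(x_j)}\,Z_{h-n}(x_n)/Z_h(x_0)\tag{8}$$
with respect to $b^{\otimes n}$. Hence $Q_h$ applies $\pi_h,\pi_{h-1},\dots,\pi_1$ in turn. Put $\kappa_h(x)=\mathrm{KL}(\pi_E(\cdot\mid x)\|\pi_h(\cdot\mid x))$ and $\ell_0=0$. Wherever $\ell_h$ is finite, the chain rule gives
$$\mathrm{KL}(E_n\|Q_h^n)=\sum_{j<n}P^j\kappa_{h-j}=\ell_h-P^n\ell_{h-n}.\tag{9}$$
We write $W_h=\log Z_h-\ell_h$.

*Proof of (2).* Let $a=\mathrm{KL}(\pi_E\|b)+Pg$. By (1), $W_h=-\sum_{j<h}P^ja$. Adding a constant to $g$ changes no plan. If $\tau<T$, choose the constant so that $\nu a=0$, which gives $|P^ja|\le G2^{-\lfloor j/\tau\rfloor}$. If $\tau=T$, choose it so that $|a|\le G$. In both cases $|W_h|\le2\tau G$ for $h\le K$.

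Since $Z_{K-h}\ge e^{W_{K-h}}$, we have $Z_K=L^hZ_{K-h}\ge e^{-2\tau G}Z_h$. Therefore $\ell_h\le\log Z_K+4\tau G\le\ell_K+6\tau G$. ∎

## B Proof of Theorem 3.1

### B.1 Sketch

Lemma B.1 transfers mixing from the expert to another chain. Lemma B.2 uses it to bound the error of a stationary policy by its loss over a window. Lemmas B.3 and B.4 show that $Z_{h'}/Z_h$ is nearly constant when $h$ and $h'$ are large. Lemma B.5 deduces the window loss of RHC. All five lemmas assume $\delta(P^\tau)\le1/2$.

### B.2 Proofs

**Lemma B.1 (Transfer of mixing).** *Let $\mathbb B$ be a Markov chain with kernels $B_1,\dots,B_{M\tau}$. Suppose that from every starting time and state, the KL divergence of the expert's path law from that of $\mathbb B$, up to time $M\tau$, is at most $\eta$. Then*
$$\delta(B_1\cdots B_{M\tau})\le40e^\eta/M.$$
*In particular, the coefficient is at most $1/2$ if the length is $\sigma(\eta):=\tau\lceil80e^\eta\rceil$.*

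*Proof.* Fix a set $S$ and define
$$\phi_j(x)=\mathbb B(x_{M\tau}\in S\mid x_{j\tau}=x),\qquad\gamma=\tfrac12(\sup\phi_0+\inf\phi_0),\qquad\mathcal G_j=\{\phi_j\ge\gamma\}.$$
The function $P^\tau(\cdot,\mathcal G_j)$ has oscillation at most $1/2$. So it is either everywhere at least $1/4$ or everywhere at most $3/4$. In the second case $\{\phi_j\le\gamma\}$ has probability at least $1/4$ from every state. After replacing $S$ by its complement if necessary, we find indices $1\le j_1<\dots<j_J\le M$, with $J\ge M/2$, such that $P^\tau(x,\mathcal G_{j_i})\ge1/4$ for all $x$ and $i$.

Put $j_0=0$. Let $I$ be the first $i\ge1$ with $x_{j_i\tau}\in\mathcal G_{j_i}$, and let $I=J+1$ if there is none. Fix $0\le i\le J$ and condition on a path up to time $j_i\tau$ for which $I>i$. If the expert continues this path, each later check succeeds with conditional probability at least $1/4$, so $I-i$ has mean at most $4$. Applying (7) with $\psi=(I-i)\log(3/4)$ gives
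$$\mathbb E_{\mathbb B}\big[(3/4)^{I-i}\mid\text{path}\big]\ge(3/4)^4e^{-\eta}.$$
Summing over $i$, for any initial state,
$$3\ge\mathbb E_{\mathbb B}\sum_{i<I}(3/4)^{I-i}\ge(3/4)^4e^{-\eta}\sum_{i=0}^J\mathbb B(I>i)\ge(3/4)^4e^{-\eta}J\,\mathbb B(I>J).$$
Thus $\mathbb B(I>J)\le20e^\eta/M$.

The sequence $\phi_j(x_{j\tau})$ is a $[0,1]$-valued martingale under $\mathbb B$. Optional stopping gives $\phi_0(x)\ge\gamma-20e^\eta/M$ for every $x$. Taking the infimum yields $\operatorname{osc}\phi_0\le40e^\eta/M$, and $S$ was arbitrary. ∎

**Lemma B.2 (From windows to marginals).** *Let $\pi$ be a stationary policy, $k=\mathrm{KL}(\pi_E\|\pi)$ and $\lambda_n=\sum_{j<n}P^jk$. If $\tau\le m\le T$ and $\lambda_m\le\eta$ everywhere, then the error of $\pi$ is at most*
$$C\big(\sqrt{\tau\eta/m}+\tau(e^\eta-1)/m\big).$$

*Proof.* Let $B$ be the state kernel of $\pi$, and let $\kappa=\nu k\le\eta/m$. Suppose $\sigma\ge\tau$ satisfies $\delta(B^\sigma)\le1/2$, and put $\theta=\sup_{r\le\sigma,\,x}\|P^r(x,\cdot)-B^r(x,\cdot)\|$. We first prove
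$$\frac1T\sum_{t<T}\|\mu P^t-\mu B^t\|\le4\sqrt{2\tau\kappa}+8\sigma\kappa+16\theta\sigma/T.\tag{10}$$
With $\xi=\mu-\nu$, split $\mu P^t-\mu B^t=(\nu-\nu B^t)+\xi(P^t-B^t)$.

*Stationary part.* The inequality $(s-2)_+\le2(s-1-\log s)$ gives $\int(dq-2\,dp)_+\le2\,\mathrm{KL}(p\|q)$. For $r\le\sigma$ we have $\mathrm{KL}(\nu\|\nu B^r)\le r\kappa$. Hence, for $0\le\phi\le1$,
$$\nu B^r\phi\le2\nu\phi+2\sigma\kappa.$$
Take $\phi(x)=\|P^\tau(x,\cdot)-B^\tau(x,\cdot)\|$, for which $\nu\phi\le\sqrt{\tau\kappa/2}$.

Let $D=\max_{r\le\sigma}\|\nu B^r-\nu\|$. For $r\le\tau$ this norm is at most $\sqrt{\tau\kappa/2}$. For $\tau<r\le\sigma$,
$$\|\nu B^r-\nu\|\le\nu B^{r-\tau}\phi+\|(\nu B^{r-\tau}-\nu)P^\tau\|\le\sqrt{2\tau\kappa}+2\sigma\kappa+D/2.$$
So $D\le2\sqrt{2\tau\kappa}+4\sigma\kappa$. Since $\|\nu B^{t+\sigma}-\nu\|\le\frac12\|\nu B^t-\nu\|+D$, the stationary part is at most $2D$ for every $t$.

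*Transient part.* For $r\le\sigma$, the operator $P^r-B^r$ has norm at most $2\theta$ on measures of mass zero. Write $t=j\sigma+r$ with $0\le r<\sigma$, and telescope $P^t-B^t$ over these $j+1$ blocks. Each term contains one difference and at least $j-1$ full blocks, each contracting by $1/2$. Thus $\|\xi(P^t-B^t)\|\le4\theta(j+1)2^{-j}$. The sum over $t$ is at most $16\theta\sigma$, which proves (10).

*Choice of $\sigma$ when $\eta\le1$.* We may assume $\tau\eta/m\le1/592$, since otherwise the claim is trivial. Take $\sigma=\sigma(2)=592\tau$. Then
$$\lambda_\sigma\le\lceil\sigma/m\rceil\eta\le\min\{2,\,592\eta\}.$$
So Lemma B.1 applies, and $\theta\le C\sqrt\eta$. Every term of (10) is at most $C\sqrt{\tau\eta/m}$.

*Choice of $\sigma$ when $\eta>1$.* Let $\sigma_0=\sigma(\eta)\le81\tau e^\eta$. We may assume $m\ge4\sigma_0$, again because the claim is otherwise trivial. The function $\lambda_{m-2\sigma_0}$ has oscillation at most $\eta$ and $\nu$-mean at least $m\kappa/2$. Therefore
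$$\eta\ge\lambda_m\ge\lambda_{\sigma_0}+P^{2\sigma_0}\lambda_{m-2\sigma_0}\ge\lambda_{\sigma_0}+m\kappa/2-\eta2^{-2\sigma_0/\tau}.$$
It follows that $\lambda_{\sigma_0}\le\eta':=\min\{\eta,\ \eta+1-m\kappa/2\}$. Lemma B.1 allows the choice $\sigma=\sigma(\eta')\le\sigma_0$. Then
$$\sigma\kappa\le81\tau e^{\eta+1}\kappa e^{-m\kappa/2}\le162\,\tau e^\eta/m,\qquad\theta\sigma/T\le81\,\tau e^\eta/m.$$
Substitute into (10) and use $e^\eta\le2(e^\eta-1)$. ∎

For the next three lemmas, assume $\bar\epsilon<\infty$ and put $\Delta=10(\bar\epsilon+\sqrt{2\bar\epsilon})$.

**Lemma B.3.** *For $h,h'\in[\tau,K]$, the functions $\log(Z_{h'}/Z_h)$, $\ \log Z_{h'}-W_h$ and $W_{h'}-W_h$ have oscillation at most $\Delta$.*

*Proof.* The negative part of $\log(dp/dq)$ has $p$-mean at most $\|p-q\|$. Hence
$$\mathbb E_p|\log(dp/dq)|\le\mathrm{KL}(p\|q)+\sqrt{2\,\mathrm{KL}(p\|q)}.$$
Let $\Psi=\log(Z_{h'}/Z_h)$ and $\Psi'=\log(Z_{h'-\tau}/Z_{h-\tau})$. By (8), $\log(dQ_{h'}^\tau/dQ_h^\tau)=\Psi'(x_\tau)-\Psi(x_0)$. Apply the last display with $p=E_\tau$ to both plans. By (9),
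$$\int|\Psi'(x')-\Psi(x)|\,P^\tau(x,dx')\le2(\bar\epsilon+\sqrt{2\bar\epsilon}).$$
For any $x_1,x_2$, the measure $P^\tau(x_1,\cdot)\wedge P^\tau(x_2,\cdot)$ has mass at least $1/2$. Integrating the triangle inequality against it gives $|\Psi(x_1)-\Psi(x_2)|\le8(\bar\epsilon+\sqrt{2\bar\epsilon})$. Replacing a term $\log Z$ by $W$ adds at most $\bar\epsilon$ to the oscillation. ∎

**Lemma B.4 (Long plans agree).** *Let $N=\lfloor K/4\rfloor$. Suppose $N\ge\tau$ and $\Delta2^{-\lfloor N/\tau\rfloor}\le1$. Then for all $h,h'\in[2N,K]$,*
$$\operatorname{osc}\log(Z_{h'}/Z_h)\le\omega:=2(e^\Delta-1)\,2^{-\lfloor N/\sigma(\epsilon+1)\rfloor}.$$

*Proof.* Compute $\mathrm{KL}(E_N\|Q_h^N)-\mathrm{KL}(E_N\|Q_{h'}^N)$ once by (8) and once by (9). Equating the results gives
$$W_{h'}-W_h=P^N(W_{h'-N}-W_{h-N}).$$
Lemma B.3 then yields
$$\operatorname{osc}(W_{h'}-W_h)\le1\qquad\text{for }h,h'\in[2N,K].\tag{11}$$

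We next build auxiliary plans whose loss is controlled by $\epsilon$, whatever the size of $\bar\epsilon$. For $n\le N$, let $\Phi_n=L^ne^{W_{2N}}$, so that $0<\Phi_n\le Z_{2N+n}$. Let $\widetilde Q_n$ have density $e^{-\sum_{j=1}^ng(x_j)}\Phi_0(x_n)/\Phi_n(x_0)$ with respect to $b^{\otimes n}$. The plan $\widetilde Q_N$ is Markov, and its continuation from time $N-n$ is $\widetilde Q_n$.

By (8), $\widetilde Q_n$ is $Q_K^n$ tilted by $e^{\psi(x_n)}$, where $\psi=\zeta-\ell_{K-n}$ and $\zeta=W_{2N}-W_{K-n}$. Using (7), (9), (11) and $\ell_{K-n}\ge0$,
$$\mathrm{KL}(E_n\|\widetilde Q_n)\le(\ell_K-P^n\ell_{K-n})-P^n(\zeta-\ell_{K-n})+\sup\zeta\le\epsilon+1.$$
Let $\widetilde B$ be the kernel from $x_0$ to $x_N$ under $\widetilde Q_N$. Applying Lemma B.1 to consecutive blocks gives $\delta(\widetilde B)\le2^{-\lfloor N/\sigma(\epsilon+1)\rfloor}$.

Finally, $Z_h/\Phi_N=\widetilde BF$ for $F=Z_{h-N}/\Phi_0$, and $\operatorname{osc}\log F\le\Delta$ by Lemma B.3. Therefore
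$$\operatorname{osc}\log(Z_h/\Phi_N)\le\frac{\operatorname{osc}(\widetilde BF)}{\inf F}\le\delta(\widetilde B)(e^\Delta-1).$$
Add the same bound for $h'$. ∎

**Lemma B.5.** *Under the assumptions of Lemma B.4, with $m=K-2N$,*
$$\sum_{j<m}P^j\kappa_K\le\big(\sqrt\epsilon+\omega\sqrt{K/8}\big)^2.$$

*Proof.* For $h>2N$, the policy $\pi_K$ is $\pi_h$ tilted by $e^\psi$, where $\psi=\log(Z_{K-1}/Z_{h-1})$ is evaluated at the next state. This function has oscillation at most $\omega$. By (7), Hoeffding's lemma and Pinsker's inequality,
$$\kappa_K\le\kappa_h+\mathbb E_{\pi_h}\psi-\mathbb E_{\pi_E}\psi+\frac{\omega^2}8\le\kappa_h+\omega\sqrt{\frac{\kappa_h}2}+\frac{\omega^2}8=\Big(\sqrt{\kappa_h}+\frac{\omega}{\sqrt8}\Big)^2.$$
Use $h=K-j$ in the $j$th term, and apply Minkowski's inequality together with (9). ∎

**Proof of Theorem 3.1.** Since $\kappa_K\le\ell_K\le\epsilon$, the trajectory divergence is at most $T\epsilon$. Hence $\mathrm{Err}\le\sqrt{T\epsilon/2}$, which proves (3) when $\tau=T$. When $\tau<T$, we may assume $\tau\epsilon\le1$, and Lemma B.2 with $m=\tau$ and $\eta=\tau\epsilon$ gives the rest of (3).

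For (4), put $y=K/(\tau e^\epsilon)$ and fix a large universal constant $y_0$. If $y\le y_0$ or $R\ge\epsilon$, then $R\ge c\epsilon$ and (3) suffices. If $\tau R>1$, the claim is trivial. So assume
$$y>y_0,\qquad R<\epsilon,\qquad\tau R\le1.$$
Then $\tau<T$ and $\bar\epsilon\le y$. Also $N/\tau\ge y/8$ and $\Delta\le20\bar\epsilon+5$. For large $y_0$, the assumptions of Lemma B.4 therefore hold.

We have $\sigma(\epsilon+1)\le219\tau e^\epsilon$ and $e^\Delta-1\le\Delta e^\Delta\le C\sqrt{\bar\epsilon}\,e^{21\bar\epsilon}$. So $z=\omega\sqrt{K/8}$ satisfies
$$z^2\le C\,\tau e^\epsilon y\,\bar\epsilon\,e^{42\bar\epsilon}\,4^{-y/1752}\le C\tau R\,e^{-\bar\epsilon}.$$
Put $\eta=(\sqrt\epsilon+z)^2$. Since $\epsilon e^{-\bar\epsilon}\le1$ and $\tau R\le1$,
$$\eta-\epsilon=2z\sqrt\epsilon+z^2\le C\sqrt{\tau R}\le C.$$
By Lemma B.5, Lemma B.2 applies with this $\eta$ and $m=K-2N\ge K/2\ge\tau$. Its two terms satisfy
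$$\sqrt{\frac{\tau\eta}m}\le\sqrt{\frac{2\tau\epsilon}K}+z,\qquad\frac{\tau(e^\eta-1)}m\le\frac{2\tau(e^\epsilon-1)}K+\frac2y\big(e^{\eta-\epsilon}-1\big).$$
The last summand in each bound is at most $C\sqrt{\tau R}$. This proves (4).

Finally,
$$\log(RK/\epsilon)=\log(\tau\bar\epsilon/\epsilon)+\epsilon+44\bar\epsilon+\log y-y/2000.$$
Under (5) with $C_0$ large, the right side is nonpositive. So $R\le\epsilon/K$, and (6) follows. ∎

## C Proofs for Section 3.4

### C.1 Randomized Lookahead

**Lemma C.1.** *Let $a_{t,h}\ge0$ satisfy $\sum_{h=1}^Ka_{s+K-h,\,h}\le\epsilon$ for $0\le s<T$. If $H$ is uniform on a $J$-element subset of $\{1,\dots,K\}$, then*
$$\sum_{t<T}\mathbb E\,a_{t,\max\{H,K-t\}}\le\epsilon(1+T/J).$$

*Proof.* Each pair $(t,h)$ that occurs belongs to the sum indexed by $s=t+h-K\in[0,T-1]$. Its weight is at most $1$ if $s=0$. If $s\ge1$, it occurs only when $H=h$, so its weight is at most $1/J$. ∎

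*Proof of Proposition 3.3.* Take $a_{t,h}=\mu P^t\kappa_h$ and $J=K$. The hypothesis of Lemma C.1 follows from (9). By convexity of KL, the trajectory divergence is at most $2T\epsilon/K$. Apply Pinsker's inequality. ∎

### C.2 Convex Costs

Call $q$ *strongly log-concave* if its density is $e^{-|x|^2/2-U(x)}$ with $U$ convex. Such a law has covariance at most $I$ and satisfies
$$\tfrac12|\operatorname{mean}p-\operatorname{mean}q|^2\le\mathrm{KL}(p\|q)\le\tfrac12\mathbb E_p|\nabla\log(dp/dq)|^2,\tag{12}$$
the second inequality for smooth positive density ratios. These facts follow from the Brascamp–Lieb, transport and logarithmic Sobolev inequalities [18].

In Theorem 3.2, controls and states determine each other, so we work with states. By Prékopa's theorem, marginals of log-concave functions are log-concave. So each $Z_h$ is log-concave, and the $j$th transition of a plan has the form
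$$q_j(x,dx')\propto\exp\big(\langle Ax,x'\rangle-|x'|^2/2-U_j(x')\big)\,dx',\qquad U_j\text{ convex}.\tag{13}$$

**Lemma C.2.** *Fix $x_0$ and $1\le n\le K$. Let $Q$ be the law of $(x_1,\dots,x_n)$ under $Q_K$, and let $Q'$ be a law with $dQ'/dQ=F_n(x_n)$. Then*
$$\tfrac12|\mathbb E_{Q'}x_1-\mathbb E_Qx_1|^2\le\mathrm{KL}(Q'\|Q)/n.$$

*Proof.* Assume the divergence is finite. Define $F_j=q_{j+1}F_{j+1}$ for $j<n$. Then $Q'$ is Markov with kernels $q'_j(x,dx')=q_j(x,dx')F_j(x')/F_{j-1}(x)$.

For $1\le j<n$, (13) expresses $F_j$ as a ratio of Laplace transforms. The numerator is finite almost everywhere and has a convex domain, so it is finite everywhere. Hence $F_j$ is smooth and positive, and almost everywhere
$$\nabla\log F_j(x)=A^\top\big(\operatorname{mean}q'_{j+1}(x,\cdot)-\operatorname{mean}q_{j+1}(x,\cdot)\big).$$
Let $D_j=\mathbb E_{Q'}\mathrm{KL}(q'_j(x_{j-1},\cdot)\|q_j(x_{j-1},\cdot))$. The two halves of (12), with $\|A\|\le1$, give
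$$D_j\le\tfrac12\mathbb E_{Q'}|\nabla\log F_j(x_j)|^2\le D_{j+1}.$$
The $D_j$ sum to $\mathrm{KL}(Q'\|Q)$, so $D_1\le\mathrm{KL}(Q'\|Q)/n$. Apply the first half of (12) once more. ∎

*Proof of Theorem 3.2.* Let $\Gamma(x)=Ax+\operatorname{mean}\pi_K(\cdot\mid x)$. The expected one-step divergence under the expert is
$$e_t=\tfrac12\mathbb E|Ax_t+u_t(x_t)-\Gamma(x_t)|^2.$$
We first bound its time average.

Let $\Lambda_n(x_0,x_n)$ be the law of $x_1$ given $(x_0,x_n)$ under $Q_h$. By (8), it is the same for all $h\ge n$. It is a point mass for $n=1$, and is strongly log-concave for $n\ge2$ by Prékopa's theorem. With laws and expectations taken under the expert, define
$$\beta_{t,n}=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(x_{t+1}\mid x_t,x_{t+n})\,\|\,\Lambda_n(x_t,x_{t+n})\big).$$
In the window starting at time $s$, reveal $x_{s+K}$ first and the other states in order. Both processes are Markov, so the chain rule gives $\sum_{n=1}^K\beta_{s+K-n,\,n}\le\epsilon$.

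Given $x_t$, form $Q'$ by drawing the state $n$ steps ahead from the expert's conditional law, and drawing the intermediate states from the plan conditioned on that endpoint. Let $M_t$ be the mean of the first state under $Q'$. By (12) and Jensen's inequality,
$$\tfrac12\mathbb E|Ax_t+u_t(x_t)-M_t|^2\le\beta_{t,n}.$$
By Lemma C.2 and data processing, $\frac12\mathbb E|M_t-\Gamma(x_t)|^2\le\epsilon/n$. Hence $e_t\le2\beta_{t,n}+2\epsilon/n$ for every $n\le K$.

Take $n=\max\{H,K-t\}$, with $H$ uniform on the integers in $(K/2,K]$. Lemma C.1 gives
$$\bar e:=\frac1T\sum_{t<T}e_t\le\frac{6\epsilon}K+\frac{4\epsilon}K=\frac{10\epsilon}K.$$

We now pass to marginals. Put $r=\tau_A$. By (13), the Jacobian of $\Gamma$ is a covariance matrix bounded by $I$, multiplied by $A$. So $\Gamma$ is $\rho$-Lipschitz. Drive the expert $x_t$ and the controller $\hat x_t$ with the same initial state and noise, and let $w_t=\mathbb E|x_t-\hat x_t|$. Then $w_0=0$ and $w_{t+1}\le\rho w_t+\sqrt{2e_t}$, so $T^{-1}\sum_{t<T}w_t\le r\sqrt{2\bar e}$.

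Next run two copies of the controller from $x$ and $x'$ with the same noise. At each step, shift the second toward the first by $|x-x'|/r$, or by the remaining gap if that is smaller. The copies coincide after $r$ steps. Each shift is determined by the past, so the shifted noise has divergence at most $|x-x'|^2/(2r)$ from the original noise. Thus the controller's $r$-step laws from $x$ and $x'$ are within $|x-x'|/(2\sqrt r)$ in total variation.

Compare both processes with one that follows the expert until time $s=\max\{t-r,0\}$ and the controller afterwards. This gives
$$\|\operatorname{law}x_t-\operatorname{law}\hat x_t\|\le\Big(\tfrac12\sum_{s\le j<t}e_j\Big)^{1/2}+\frac{w_s}{2\sqrt r}.$$
Each term has time average at most $\sqrt{r\bar e/2}$. Therefore $\mathrm{Err}\le\sqrt{2r\bar e}\le\sqrt{20\tau_A\epsilon/K}$. ∎

## D Proof of Theorem 4.1

Throughout, $\Sigma=I$, $a=1/\tau$ and $n_0=\lceil\tau/4\rceil\le\tau/2$. We use
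$$(1-a)^{\tau-1}\le\tfrac12,\qquad(1-a)^\tau\ge\tfrac14,\qquad(1-a)^{n_0}\ge\tfrac12.$$
At least half of the times $t<T$ satisfy $t\ge n_0$.

### D.1 A Small Drift

For part (a), take a scalar state with $x_0=0$, a control $v=(v^1,v^2)$, and $g=0$. A *reset* occurs when $v^2$ exceeds the upper $a$-quantile of $\mathcal N(0,1)$. Put $f(x,v)=v^1$ on a reset and $f(x,v)=x+v^1$ otherwise.

The expert has mean $(\alpha,0)$ with $\alpha=\sqrt{2\epsilon/K}$, so $\ell_h=h\alpha^2/2\le\epsilon$. A reset erases the past, so the recovery time is at most $\tau$.

For $t\ge1$, the event $\{x_t>0\}$ has probability $1/2$ under RHC and at least $1/2$ under the expert. For $t\ge n_0$, with probability at least $1/2$ the state is a sum of at least $n_0$ controls. The difference in probabilities is then at least $c\min\{1,\alpha\sqrt\tau\}$. Averaging over time proves (a).

The expert with mean $(-\alpha,0)$ satisfies the same hypotheses and has the opposite difference. No controller determined by $f$ and $g$ can be close to both.

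### D.2 A Trap

The remaining examples realize a kernel $P_0$ on a countable set. A state is a pair $(z,z')$ with $P_0(z,z')>0$, coded as an integer. A scalar control moves it to $(z',z'')$, where $z''$ is selected by a partition of $\mathbb R$ into intervals of standard normal masses $P_0(z',\cdot)$. The expert is $\mathcal N(0,1)$. Then $\delta(P^\tau)\le\delta(P_0^{\tau-1})$, and each $\ell_h$ equals the divergence between the corresponding laws of $z$-paths.

For $\epsilon\le1$, part (b) follows from (a). For $\epsilon>1$, define two kernels on $\{0,1\}$ by
$$P_0(0,1)=p,\qquad P_0(1,0)=a,\qquad B_0(0,1)=q=\frac1{4K},\qquad B_0(1,0)=s=ae^{1-\epsilon}.$$
Let $g=\log(P_0/B_0)$ and start at $(0,0)$. Then $Z_h=1$, and every $\pi_h$ moves $z$ according to $B_0$. For small $p$, the recovery time is at most $\tau$.

Consider the limit $p\to0$. A step at $0$ has divergence at most $2q$. A step at $1$ has divergence at most $a(\epsilon-1)$, and the expert takes at most $\tau$ such steps on average. The limiting loss is therefore at most $\epsilon-1/2$. So $\ell_h\le\epsilon$ for all $h\le K$ when $p>0$ is small enough.

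For $t\ge T/4$, RHC is at $1$ with probability
$$\frac q{q+s}\big(1-(1-q-s)^t\big)\ge\frac{1-e^{-1/16}}2\,\min\Big\{1,\frac{\tau e^{\epsilon-1}}{4K}\Big\}.$$
The expert's probability of being at $1$ tends to zero with $p$. This proves (b).

### D.3 A Delayed Cost

Let $z$ be a finite word of signs, initially empty. Under $P_0$, the word is erased with probability $a$, and otherwise a fair sign is appended. The recovery time is at most $\tau$. Let $s_j(z)$ be the $j$th most recent sign, or $0$ if the word is shorter than $j$.

For a positive function $w$, put $g(z,z')=\log(w(z)/w(z'))$. The costs telescope, so
$$\ell_h=\log P_0^hw-P_0^h\log w.$$
RHC moves from $z$ to $z'$ with probability proportional to $P_0(z,z')\,(P_0^{K-1}w)(z')$. Starting from $z'$, the value of $s_K$ after $K-1$ steps is $s_1(z')$ if no erasure occurs, and $0$ otherwise.

*Part (c).* Take $w=1+\alpha s_K$ with $\alpha=\min\{\sqrt\epsilon,1/2\}$. The inequalities $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$ give $\ell_h\le\alpha^2\le\epsilon$.

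RHC erases the word with probability $a$, and otherwise appends an independent sign with mean
$$\beta=\alpha(1-a)^{K-1}\ge\alpha4^{-K/\tau}.$$
Use the majority sign of the word as a test function, with value $0$ on ties. Its mean under the expert is zero. By the standard binomial estimate, its mean under RHC, given length $n$, is at least $c\min\{1,\beta\sqrt n\}$. For $t\ge n_0$, the length is at least $n_0$ with probability at least $1/2$. Averaging over time proves (c).

*Part (d).* Take $w=1+2\epsilon(1-a)^{-K}\mathbf 1\{s_K=1\}$. Then $w\ge1$ and $P_0^Kw=1+\epsilon$, so $\ell_K\le\epsilon$. Also $\ell_h\le\log\max w\le2\epsilon+2K/\tau$.

The expert appends $+1$ with probability $p_+=(1-a)/2$, while RHC does so with probability $(p_++\epsilon)/(1+\epsilon)$. At every $t\ge1$, the probabilities of $\{s_1=1\}$ therefore differ by at least $\epsilon/(2+2\epsilon)$. Since $T\ge2$, this proves (d). ∎
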